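# Optimal deterministic rates for variational inequality and fixed point problems for uniformly continuous pseudo-contractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the Lipschitz assumption is worth in the common solution problem for an inverse strongly monotone variational inequality and a pseudo-contractive mapping $T$. Suppose that $I-T$ has an arbitrary concave modulus of continuity $\omega$ and that a solution lies within a known distance $D$ of the starting point. Put $h=D/\sqrt N$. For the fixed point problem in an infinite-dimensional Hilbert space, the least residual that a deterministic method can guarantee with $N$ evaluations equals, up to absolute constants,
$$\min_{0\le t\le h}\Big\{\omega(t)+\frac1{\sqrt N}\int_t^h\frac{\omega(s)}s\,ds\Big\}.$$
For the common solution problem with $\omega(D)\ge D$, the same holds after adding $\sqrt{h\,\omega(h)}$. In each case, a restarted extra-gradient algorithm that is given a tolerance, but not $\omega$, attains these bounds for all such moduli.

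*Keywords:* variational inequality problem, fixed point problem, pseudo-contractive mapping, modulus of continuity, Dini integral, lower complexity bound.

*2020 MSC:* 47J25, 47H05, 47H09, 65J15, 68Q25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The variational inequality for a mapping $A:C\to H$ asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Its solution set $VI(C,A)$ is the fixed point set of $P_C(I-\lambda A)$ for every $\lambda>0$. For monotone Lipschitz $A$, the basic algorithm is the extra-gradient method of Korpelevich [12],
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$
Nadezhkina and Takahashi [13] and Yao, Liou and Yang [18] sought solutions of (1.1) that are also fixed by a nonexpansive mapping. Zhang and Chen [20] passed to an $L$-Lipschitz pseudo-contractive mapping $T:C\to C$. With $A$ $\sigma$-inverse strongly monotone, they proposed to approximate a point of $F=Fix(T)\cap VI(C,A)$ by
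$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=P_C((1-\alpha_n)(y_n-\lambda_nAy_n)),\\ x_{n+1}=(1-\beta_n)z_n+\beta_nT((1-\gamma_n)z_n+\gamma_nTz_n),\end{cases}\tag{1.2}$$
where $\beta_n<\gamma_n<1/(\sqrt{1+L^2}+1)$.

The Lipschitz assumption appears in the title of [20] and dictates the parameters of (1.2). Yet it is a coarse description even of the test mapping used there, $Tx=x-1+1/(x+1)$ on $[0,\infty)$. For that mapping,
$$\|(I-T)x-(I-T)y\|\le\omega(\|x-y\|),\quad\forall x,y\in C,\tag{1.3}$$
with $\omega(t)=t/(1+t)$, which is nearly linear at small distances and nearly constant at large ones. This suggests a question. *How does the best attainable accuracy depend on the whole function $\omega$, and which scales of $\omega$ matter?*

We measure accuracy by the residual
$$r(x)=\max\{\|x-Tx\|,\ \|x-P_C(x-\sigma Ax)\|\}.$$
Suppose that $F$ has a point within distance $D$ of the starting point, and put
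$$h_N=\frac D{\sqrt N},\qquad\Phi_N=\min_{0\le t\le h_N}\Big\{\omega(t)+\frac1{\sqrt N}\int_t^{h_N}\frac{\omega(s)}s\,ds\Big\},\qquad\Gamma_N=\sqrt{h_N\,\omega(h_N)}.\tag{1.4}$$
We prove that, in infinite dimensions, the least residual that a deterministic method can guarantee with $N$ evaluations is of order

- $\Phi_N$ when $A=0$, for every concave modulus $\omega$;
- $\max\{\Phi_N,\Gamma_N\}$ for general $A$, for every concave modulus with $\omega(D)\ge D$.

The constants do not depend on $\omega$, $D$ or $N$. Thus the fixed point problem is governed by a truncated Dini integral over the scales below $h_N$, while the additional cost of the variational inequality depends on the single scale $h_N$.

The closest earlier results treat particular moduli. For Lipschitz monotone operators, Diakonikolas [6] obtained nearly optimal residual bounds, and Yoon and Ryu [19] established the optimal order $1/N$. For Hölder operators with exponent $\nu$, Nemirovski [14] obtained the order $N^{-(1+\nu)/2}$ for a gap function, and Dang and Lan [4] obtained the order $N^{-\nu/2}$ for approximate strong solutions, under generalized monotonicity. Körnlein [10] gave a quantitative analysis of Bruck's iteration for non-Lipschitz pseudo-contractions. Kornowski and Shamir [11] proved separate lower bounds of orders $\varepsilon^{-2}$ and $\sqrt{\log(1/\delta)}$ for $(\delta,\varepsilon)$-stationary points of nonsmooth convex functions. We know of no matching residual bounds for a general modulus. Formula (1.4) gives the residual $N^{-(1+\nu)/2}$ in the Hölder case and, for instance, $N^{-1/2}\log N$ when $\omega(t)$ behaves like $1/\log(1/t)$.

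Several ingredients are borrowed. Our outer loop is the proximal point algorithm [17] with geometrically decreasing parameters, in the spirit of the recursive regularization of Allen-Zhu [1] and Chen and Luo [3]. Treating a rough operator as Lipschitz up to an additive error, and finding the constant by backtracking, comes from [7, 16]. The lower bounds use the resisting oracle of Nemirovski and Yudin [15], and one step is modelled on the extension lemma of Debrunner and Flor [5]. The main new construction, in Theorem 2, gives each newly revealed direction its own length scale. This forces the costs of different scales to add up, while one modulus controls the resulting mapping.

## 2. Preliminaries

We use the following standard properties of the metric projection.

**Proposition 1.** *The mapping $P_C$ is nonexpansive, and for $x\in H$ and $y\in C$,*

*(1) $\langle x-P_Cx,y-P_Cx\rangle\le0$;*

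*(2) $\|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2$.*

**Definition 1.** A mapping $G$ is *monotone*, *$\beta$-strongly monotone* or *$\sigma$-inverse strongly monotone* if $\langle Gx-Gy,x-y\rangle$ is always at least $0$, $\beta\|x-y\|^2$ or $\sigma\|Gx-Gy\|^2$, respectively, where $\beta,\sigma>0$. It is *firmly nonexpansive* if it is $1$-inverse strongly monotone. A mapping $T$ is *pseudo-contractive* if $I-T$ is monotone.

For $\sigma$-inverse strongly monotone $A$, write $S=P_C(I-\sigma A)$ and $R=I-S$. Then $S:C\to C$ is nonexpansive, so $R$ is $\frac12$-inverse strongly monotone and $2$-Lipschitz.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Every uniformly continuous mapping on a convex set admits one. The ratio $\omega(t)/t$ is nonincreasing, and hence
$$\omega(h)\min\{1,t/h\}\le\omega(t)\le\omega(h)\max\{1,t/h\},\quad t\ge0,\ h>0.\tag{2.1}$$
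In (1.4) the integral may be infinite at $t=0$. The minimum is attained, since the expression is continuous with values in $[0,\infty]$.

**Definition 2.** Fix $\sigma>0$. The class $\mathcal P(\omega,D)$ consists of all $(C,x_0,T,A)$ such that

- $x_0\in C$, and $T:C\to C$ is pseudo-contractive and satisfies (1.3);
- $A:C\to H$ is $\sigma$-inverse strongly monotone;
- some $p\in F$ satisfies $\|x_0-p\|\le D$.

An *evaluation* at $x\in C$ returns $Tx$ and $Ax$. A *deterministic method* knows $C,x_0,\sigma,D,\omega$. It chooses each evaluation point, and its output in $C$, as an arbitrary function of the preceding answers.

We write $\mathcal E_N$ for the infimum, over methods using at most $N$ evaluations, of the supremum of the output's residual over $\mathcal P(\omega,D)$. We write $\mathcal E_N^0$ for the same quantity over the subclass with $A=0$.

**Lemma 1** ([8, Chapter III]). *If $G:C\to H$ is continuous and strongly monotone, then $VI(C,G)$ is a singleton.*

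**Lemma 2** ([9]). *Let $f_1,\dots,f_q$ be continuous real functions on the probability simplex of $\mathbb R^q$. If $\sum_a\pi_af_a(\pi)\ge0$ for every $\pi$, then some $\pi$ satisfies $f_a(\pi)\ge0$ for all $a$.*

This is the Knaster–Kuratowski–Mazurkiewicz lemma applied to the closed sets $\{f_a\ge0\}$.

**Lemma 3** ([2]). *A firmly nonexpansive mapping on a nonempty subset of a Hilbert space has a firmly nonexpansive extension to the whole space, with values in the closed convex hull of the original range.*

**Lemma 4.** *We have $\Phi_1=\omega(D)$. If $1\le M\le N$, then*
$$\Phi_N\le\Phi_M\le\frac NM\Phi_N,\qquad\Gamma_N\le\Gamma_M\le\frac NM\Gamma_N.$$

*Proof.* The first assertion follows from $\omega(s)\ge s\,\omega(D)/D$ on $[0,D]$ and the choice $t=D$. Put $c=\sqrt{N/M}$, so that $h_M=ch_N$. If $t$ is admissible for $\Phi_M$, then $\min\{t,h_N\}$ is admissible for $\Phi_N$ and gives no larger value. If $t$ is admissible for $\Phi_N$, then $ct$ is admissible for $\Phi_M$. Since $\omega(cs)\le c\,\omega(s)$, it gives at most $c^2$ times the value. Likewise $\Gamma_N\le\Gamma_M\le c\,\Gamma_N$. □

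## 3. Convergence Analysis

In this section we state the algorithm and bound its cost. The modulus enters the analysis only.

**Theorem 1.** *Let $(C,x_0,T,A)\in\mathcal P(\omega,D)$ and $B=(I-T)+(I-S)$. Given $\varepsilon>0$, an integer $N\ge1$ and $\chi\in\{0,1\}$, put*
$$s_k=2^{-k}D/\varepsilon,\qquad\mu_k=s_k+\chi s_k^2,\qquad\rho_k=2^{-k}h_N,\qquad a_0=x_0,\qquad u_0=0.$$
*At stage $k\ge0$, let $G_kx=x-a_k+\mu_kBx$. For $m=2,4,8,\dots$ in turn, start from $P_C(a_k-\mu_ku_k)$ and perform $10m$ steps $x\mapsto x^+$ of*
$$\begin{cases}y=P_C\big(x-\frac1{2m}G_kx\big),\\[2pt] x^+=P_C\big(x-\frac1{2m}G_ky\big).\end{cases}\tag{3.1}$$
*Let $m_k$ be the first $m$ for which all these steps satisfy*
$$\|G_kx-G_ky\|\le m(\|x-y\|+\rho_k).\tag{3.2}$$
*Let $a_{k+1}$ be the last point of that run, and put $u_{k+1}=(a_k-a_{k+1})/\mu_k$. Assume that one of the following holds:*

*(i) $A=0$, $\chi=0$ and $\Phi_N\le\varepsilon$;*

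*(ii) $\omega(D)\ge D$, $\chi=1$ and $\max\{\Phi_N,\Gamma_N\}\le\varepsilon$.*

*Then a point $a_{k+1}$ with $r(a_{k+1})\le140\varepsilon$ is found within $2400N$ evaluations, including one per stage to test the residual.*

*Proof.* The mapping $B$ is continuous, $Bp=0$, and
$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Rx-Ry\|^2\ge0.\tag{3.3}$$
In case (i), $R=0$. In case (ii), concavity gives $\omega(t)\ge t$ on $[0,D]$. In both cases $2\le\mu_k/\mu_{k+1}\le4$.

**Step 1. The number of evaluations.** By (2.1),
$$\|Bx-By\|\le3\,\frac{\omega(\rho_k)}{\rho_k}\,(\|x-y\|+\rho_k).$$
So (3.2) holds whenever $m\ge1+3\mu_k\omega(\rho_k)/\rho_k$. Every stage therefore ends, and
$$m_k\le2+6\mu_k\omega(\rho_k)/\rho_k.\tag{3.4}$$

Let $J$ and $K$ be the least nonnegative integers with $\omega(\rho_J)\le\varepsilon$ and $\omega(2^{-K}D)\le\varepsilon$. Then
$$J\le K\le J+\lceil\log_2\sqrt N\rceil\le J+\sqrt N.$$
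Let $t_*$ attain the minimum in (1.4). Since $\omega(t_*)\le\varepsilon$, we have $\rho_k>t_*$ for $k<J$. Moreover $\omega(\rho_k)\le2\int_{\rho_{k+1}}^{\rho_k}\omega(s)\,ds/s$, and $\omega(\rho_{J-1})\le2\varepsilon$ if $J\ge1$. Hence
$$J\varepsilon\le\sum_{k<J}\omega(\rho_k)\le2\int_{t_*}^{h_N}\frac{\omega(s)}s\,ds+2\varepsilon\le4\varepsilon\sqrt N.$$
It follows that $K+1\le6\sqrt N$ and $\sum_{k\le K}\omega(\rho_k)\le6\varepsilon\sqrt N$. Since
$$\frac{\mu_k}{\rho_k}=\frac{\sqrt N}\varepsilon+\chi\,2^{-k}\frac{Nh_N}{\varepsilon^2},$$
inequality (3.4) yields
$$\sum_{k=0}^Km_k\le12\sqrt N+36N+12\chi N\Gamma_N^2/\varepsilon^2\le60N.\tag{3.5}$$
Stage $k$ uses at most $20(2+4+\dots+m_k)+1\le40m_k$ evaluations. So stages $0,\dots,K$ use at most $2400N$. It remains to show that $r(a_{K+1})\le140\varepsilon$.

**Step 2. The error of one stage.** The mapping $G_k$ is $1$-strongly monotone. Let $z_k\in VI(C,G_k)$ be given by Lemma 1. Testing the variational inequality at
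$$\frac{a_k+\mu_kTz_k+\mu_kSz_k}{1+2\mu_k}=z_k-\frac{G_kz_k}{1+2\mu_k}\in C$$
shows that $G_kz_k=0$. Put $v_k=Bz_k$ and $f_k=(a_{k+1}-z_k)/\mu_k$. Then
$$z_k=a_k-\mu_kv_k,\qquad u_{k+1}=v_k-f_k,\qquad z_{k+1}-z_k=\mu_kf_k-\mu_{k+1}v_{k+1}.\tag{3.6}$$

Consider a step (3.1) with $m=m_k$. We apply Proposition 1(2) to $x^+$, then Proposition 1(1) to $y$ together with strong monotonicity, and finally (3.2). This gives
$$\begin{aligned}\|x^+-z_k\|^2&\le\|x-z_k\|^2-\|x-x^+\|^2+\tfrac1m\langle G_ky,z_k-x^+\rangle\\
&\le\|x-z_k\|^2-\|x-y\|^2-\|y-x^+\|^2+\tfrac1m\langle G_kx-G_ky,x^+-y\rangle-\tfrac1m\|y-z_k\|^2\\
&\le\|x-z_k\|^2-\|x-y\|^2+\tfrac14(\|x-y\|+\rho_k)^2-\tfrac1m\|y-z_k\|^2\\
&\le\big(1-\tfrac1{2m}\big)\|x-z_k\|^2+\tfrac12\rho_k^2.\end{aligned}$$
The last line uses $m\ge2$ and $\|x-z_k\|^2\le2\|x-y\|^2+2\|y-z_k\|^2$.

By (3.6), the run starts within $\mu_k\|v_k-u_k\|$ of $z_k$. Since $(1-\frac1{2m})^{10m}\le\exp(-5)<\frac1{132}$, we obtain
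$$\|f_k\|^2\le\frac{\|v_k-u_k\|^2}{132}+\delta_k,\qquad\text{where }\ \delta_k=\frac{m_k\rho_k^2}{\mu_k^2}\le\frac{m_k\varepsilon^2}N.\tag{3.7}$$

**Step 3. Accumulation of the errors.** Put $d_k=v_{k+1}-v_k$. Monotonicity and (3.6) give $\langle d_k,v_{k+1}\rangle\le4\|d_k\|\|f_k\|$. Therefore
$$\|v_{k+1}\|^2-\|v_k\|^2=2\langle d_k,v_{k+1}\rangle-\|d_k\|^2\le32\|f_k\|^2-\tfrac12\|d_k\|^2.$$
Since $v_{k+1}-u_{k+1}=d_k+f_k$, inequality (3.7) gives
$$33\|f_{k+1}\|^2\le\tfrac12\|d_k\|^2+\tfrac12\|f_k\|^2+33\delta_{k+1}.$$
Adding these, we see that $U_k=\|v_k\|^2+33\|f_k\|^2$ satisfies $U_{k+1}\le U_k+33\delta_{k+1}$. Using (3.7) for $k=0$, we get
$$U_k\le2\|v_0\|^2+33\sum_{i=0}^k\delta_i.\tag{3.8}$$
By (3.3) and (3.6),
$$0\le\tfrac12\|Rz_0\|^2\le\langle v_0,z_0-p\rangle\le D\|v_0\|-\mu_0\|v_0\|^2.\tag{3.9}$$
Thus $\|v_0\|\le D/\mu_0\le\varepsilon$. Now (3.5), (3.7) and (3.8) give $U_K\le1982\varepsilon^2$, so $\|v_K\|\le45\varepsilon$ and $\|f_K\|\le8\varepsilon$.

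In case (ii) we have $2^{-K}D\le\omega(2^{-K}D)\le\varepsilon$, that is, $s_K\le1$. Hence $\mu_K\le2s_K$ in both cases, and
$$\|a_{K+1}-z_K\|\le16\cdot2^{-K}D,\qquad\|(I-T)a_{K+1}-(I-T)z_K\|\le16\varepsilon.\tag{3.10}$$
In case (i), $v_K=(I-T)z_K$. So $r(a_{K+1})\le61\varepsilon$, and this case is finished.

**Step 4. Separation of the two residuals in case (ii).** Here $\mu_0\ge D^2/\varepsilon^2$. So (3.9) gives $\|Rz_0\|\le\varepsilon$ and $\mu_0\|v_0\|^2\le\varepsilon^2$. By (3.3) and (3.6),
$$\begin{aligned}\tfrac12\|Rz_{k+1}-Rz_k\|^2&\le\langle d_k,\mu_kf_k-\mu_{k+1}v_k\rangle-\mu_{k+1}\|d_k\|^2\\&\le\tfrac14\mu_{k+1}(4\|f_k\|+\|v_k\|)^2\le\tfrac14\mu_kU_k.\end{aligned}$$
From (3.4), $\rho_i/\mu_i\le\varepsilon$ and $h_N\le\Gamma_N\le\varepsilon$, we have
$$\mu_i\delta_i\le2\varepsilon\rho_i+6\rho_i\omega(\rho_i)\le8\cdot2^{-i}\varepsilon^2.$$
Since $\mu_k\le2^{i-k}\mu_i$ for $i\le k$, inequality (3.8) gives $\mu_kU_k\le266(k+1)2^{-k}\varepsilon^2$. Consequently,
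$$\|Rz_K\|\le\varepsilon+12\varepsilon\sum_{k\ge0}\sqrt{k+1}\,2^{-k/2}\le\varepsilon+12\varepsilon\,(1-2^{-1/2})^{-3/2}\le77\varepsilon,$$
where the series is bounded by the Cauchy–Schwarz inequality.

Hence $\|(I-T)z_K\|\le\|v_K\|+\|Rz_K\|\le122\varepsilon$. By (3.10), $\|(I-T)a_{K+1}\|\le138\varepsilon$ and $\|Ra_{K+1}\|\le77\varepsilon+32\varepsilon$. □

The parameter $N$ can be found by doubling, so that no information about $\omega$ is needed.

**Corollary 1.** *Given $D$ and a tolerance $\tau>0$, run the algorithm with $\varepsilon=\tau/140$ and $N=1,2,4,\dots$. Abandon each run after $2400N$ evaluations, and stop as soon as $r(a_{k+1})\le\tau$. This procedure stops within $9600M$ evaluations for every modulus $\omega$ and integer $M\ge1$ such that the problem belongs to $\mathcal P(\omega,D)$ and either*

*(i) $A=0$, $\chi=0$ and $140\,\Phi_M\le\tau$; or*

*(ii) $\omega(D)\ge D$, $\chi=1$ and $140\max\{\Phi_M,\Gamma_M\}\le\tau$.*

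*Proof.* By Lemma 4, Theorem 1 applies to the power of two $N\in[M,2M)$. The runs up to this one use fewer than $4800N$ evaluations. □

## 4. Optimality Analysis

In this section $H$ is infinite-dimensional. The difficult problems have $C=H$ and $x_0=0$. We regard the output of a method with $N$ evaluations as one more evaluation point. So the method produces points $x^1,\dots,x^n$, where $n=N+1$, and we write $h=D/\sqrt n$.

**Theorem 2.** *For every modulus $\omega$ and every deterministic method with $N\ge1$ evaluations, there is a problem in $\mathcal P(\omega,D)$ with $A=0$ on which the output $x$ satisfies $\|x-Tx\|\ge\Phi_N/168$.*

*Proof.* We first build an auxiliary monotone mapping $\Psi$ on the short nonnegative vectors. We then answer the method so that every answer is monotonically related to the graph of $\Psi$ with a positive margin. Such an answer cannot itself be short.

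**Step 1. The auxiliary mapping.** By the intermediate value theorem, there is $t_0\in(0,h)$ with
$$\sqrt n\,\omega(t_0)=\int_{t_0}^h\frac{\omega(s)}s\,ds=:m_*.$$
Put $\kappa=\omega(t_0)/2$. Then $\Phi_n\le4\kappa$. Define $\varphi:[0,m_*]\to[t_0,h]$ and $\Omega$ by
$$\int_{\varphi(m)}^h\frac{\omega(s)}s\,ds=m,\qquad\Omega(t)=\int_0^t\omega(s)\,ds.$$
Then $-\varphi'=\varphi/\omega(\varphi)$ is positive and nonincreasing. Also $(\log\varphi)'\ge-1/(2\kappa)$ and $(\Omega\circ\varphi)'=-\varphi$. Thus, for $0\le u\le\kappa$ and $0\le m\le m_*-u$,
$$\varphi(m+u)\ge\tfrac12\varphi(m),\qquad\Omega(\varphi(m))-u\varphi(m+u)\ge\Omega(\varphi(m+u)).\tag{4.1}$$

For $0\le j\le n$, let $W_j=\{w\in\mathbb R_+^j:\|w\|\le\kappa\}$, with $W_0=\{0\}$. The entries of $w\in W_j$ sum to at most $\kappa\sqrt n\le m_*$. So we may define $\Psi w\in\mathbb R^j$ and $\ell(w)\in[t_0,h]$ by
$$(\Psi w)_i=-\varphi(w_1+\dots+w_i),\qquad\ell(w)=\varphi(w_1+\dots+w_j).$$

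We claim that if $w,w'$ are independent with the same finitely supported distribution on $W_j$, and $t=\mathbb E\,\ell(w)$, then
$$\tfrac12\,\mathbb E\langle w-w',\Psi w-\Psi w'\rangle\ge\mathbb E\,\Omega(\ell(w))-t\,\omega(t).\tag{4.2}$$
This is clear for $j=0$. For $j\ge1$, fix $w,w'$ and let $q_i=\sum_{l\le i}(w_l-w_l')$, with $q_0=0$. Then $(\Psi w-\Psi w')_i=c_iq_i$, where
$$c_i=-\int_0^1\varphi'\Big(\sum_{l\le i}\big(\alpha w_l+(1-\alpha)w_l'\big)\Big)\,d\alpha$$
is positive and nonincreasing in $i$. Put $g(\ell)=\int_t^\ell\omega(s)\,ds/s$. Summation by parts gives
$$\begin{aligned}\langle w-w',\Psi w-\Psi w'\rangle&\ge\tfrac12\sum_ic_i(q_i^2-q_{i-1}^2)\ge\tfrac12c_jq_j^2\\&=\tfrac12\big(\ell(w)-\ell(w')\big)\big(g(\ell(w))-g(\ell(w'))\big).\end{aligned}$$
Hence the left side of (4.2) is at least $\frac12\mathbb E[(\ell(w)-t)\,g(\ell(w))]$. It suffices to check that
$$\Omega(\ell)\le\ell\,\omega(t)+\tfrac12(\ell-t)g(\ell).\tag{4.3}$$
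For $\ell\le t$, this holds because $\Omega(\ell)\le\ell\,\omega(t)$ and the last term is nonnegative. For $\ell>t$, write
$$\Omega(\ell)=\Omega(t)+t\int_t^\ell\frac{\omega(s)}s\,ds+\int_t^\ell(s-t)\frac{\omega(s)}s\,ds.$$
Since $\omega(s)/s$ is nonincreasing, the first two terms sum to at most $\ell\,\omega(t)$. The third is at most $\frac12(\ell-t)g(\ell)$ by Chebyshev's integral inequality. This proves (4.3), and with it (4.2).

**Step 2. The answers.** Suppose that vectors $\xi^j\in\mathbb R^{j-1}$, $1\le j\le n$, are presented one at a time. We answer $\xi^j$ with a scale $t_j\in[t_0,h]$ and a vector $v^j\in\mathbb R^j$. Put
$$\eta_i=\frac{t_i}{16\,\omega(t_i)},\qquad\Lambda=\operatorname{diag}(\eta_1,\eta_2,\dots),\qquad y^i=\xi^i-\Lambda v^i.$$
The vectors $\xi^i,v^i,y^i$ are padded with zeros when necessary. Let $\Sigma_j\subset\mathbb R^j$ be the convex hull of $0$ and the vectors $4\omega(t_i)\mathbf e_i$, $i\le j$, where $\mathbf e_i$ are the coordinate vectors. After $j$ answers we require, for all $i,l\le j$:

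(a) $\langle v^i-v^l,y^i-y^l\rangle\ge0$;

(b) $\langle v^i-w,y^i-\Psi w\rangle\ge\Omega(\ell(w))$ for every $w\in W_j$;

(c) $v^i\in W_j+\Sigma_j$.

These conditions are vacuous for $j=0$. Assume them for some $j<n$, and let $\xi^{j+1}\in\mathbb R^j$ be given. Consider the compact set of triples $(v,\theta,t)$ with
$$\theta\in[0,1],\qquad t\in[t_0,h],\qquad v\in W_j+(1-\theta)\Sigma_j.$$
We claim that one of them satisfies, with $y=\xi^{j+1}-\Lambda v$,
$$\langle v-v^i,y-y^i\rangle-\theta^2t\,\omega(t)\ge0,\quad i\le j,\tag{4.4}$$
$$\langle v-w,y-\Psi w\rangle+2\theta\,\omega(t)\ell(w)-\Omega(\ell(w))-\theta^2t\,\omega(t)\ge0,\quad w\in W_j.\tag{4.5}$$

By compactness, it is enough to treat finitely many $w$, at least one. List the pairs $(v^i,y^i)$ and the chosen pairs $(w,\Psi w)$ as $(\hat v_a,\hat y_a)$. To a probability vector $\pi$ on this list we assign a triple as follows:

- $v=\sum_a\pi_a\hat v_a$;
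- $\theta$ is the total weight of the pairs $(w,\Psi w)$;
- $t=\mathbb E\,\ell(w)$, where $\mathbb E$ averages over those pairs with their normalized weights.

If $\theta=0$, we take any fixed distribution on those pairs. By (c), the triple is admissible. The left sides of (4.4) and (4.5) are continuous in $\pi$. This includes the points with $\theta=0$, because $t$ is bounded and enters only through $\theta\omega(t)$ and $\theta^2t\omega(t)$.

By (a), (b) and (4.2),
$$\begin{aligned}\sum_a\pi_a\langle v-\hat v_a,y-\hat y_a\rangle&=\tfrac12\sum_{a,a'}\pi_a\pi_{a'}\langle\hat v_a-\hat v_{a'},\hat y_a-\hat y_{a'}\rangle\\
&\ge\theta(1-\theta)\,\mathbb E\,\Omega(\ell(w))+\theta^2\big(\mathbb E\,\Omega(\ell(w))-t\,\omega(t)\big)\\
&=\theta\,\mathbb E\,\Omega(\ell(w))-\theta^2t\,\omega(t).\end{aligned}$$
The remaining terms of (4.4) and (4.5) have weighted sum
$$2\theta^2t\,\omega(t)-\theta\,\mathbb E\,\Omega(\ell(w))-\theta^2t\,\omega(t).$$
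The total is nonnegative, so Lemma 2 proves the claim.

For the triple so obtained, set
$$t_{j+1}=t,\qquad b=4\theta\,\omega(t),\qquad v^{j+1}=(v,b).$$
Then $y^{j+1}=(y,-\eta_{j+1}b)$ and $\eta_{j+1}b^2=\theta^2t\omega(t)$. Condition (c) for $j+1$ is immediate, and (a) is (4.4).

To verify (b), take $(w,u)\in W_{j+1}$ and put $\ell^+=\ell(w,u)$, so that $\Psi(w,u)=(\Psi w,-\ell^+)$. For an old answer, the last coordinate contributes $-u\ell^+$ to the inner product. For the new answer, by (4.1), it contributes
$$(b-u)(\ell^+-\eta_{j+1}b)\ge2\theta\,\omega(t)\ell(w)-\theta^2t\,\omega(t)-u\ell^+.$$
By (b) for $j$ and by (4.5), respectively, the inner product is at least $\Omega(\ell(w))-u\ell^+$. By (4.1), this is at least $\Omega(\ell^+)$. The induction is complete.

Each $v^i$ is nonnegative by (c). If $\|v^i\|\le\kappa$, then (b) with $w=v^i$ would give $0\ge\Omega(t_0)>0$. Therefore
$$\|v^i\|>\kappa,\quad1\le i\le n.\tag{4.6}$$

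**Step 3. Extension and its modulus.** Put $\xi^0=(-h,\dots,-h)\in\mathbb R^n$ and $v^0=0$. Condition (a), together with (b) at $w=0$, says that
$$\langle v^i-v^l,\xi^i-\xi^l\rangle\ge\|\Lambda^{1/2}(v^i-v^l)\|^2,\quad0\le i,l\le n.$$
So $\Lambda^{-1/2}\xi^i\mapsto\Lambda^{1/2}v^i$ is well defined and firmly nonexpansive. By Lemma 3 and (c), there is $V:\mathbb R^n\to W_n+\Sigma_n$ with $V\xi^i=v^i$ for $0\le i\le n$ and
$$\langle V\xi-V\xi',\xi-\xi'\rangle\ge\|\Lambda^{1/2}(V\xi-V\xi')\|^2,\quad\forall\xi,\xi'\in\mathbb R^n.\tag{4.7}$$
In particular, $V$ is monotone.

Let $s=\|\xi-\xi'\|>0$ and $d=V\xi-V\xi'$. We split the coordinates according to their scales. If $t_i\ge s$, then $\eta_i\ge s/(16\omega(s))$. So (4.7) gives
$$\sum_{t_i\ge s}d_i^2\le16\,\omega(s)\|d\|.$$
If some $t_i<s$, then $\kappa\le\omega(s)/2$. The restriction of any element of $W_n+\Sigma_n$ to the coordinates with $t_i<s$ then has norm at most $\kappa+4\omega(s)\le\frac92\omega(s)$. Hence
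$$\|d\|^2\le16\,\omega(s)\|d\|+81\,\omega(s)^2,$$
which implies
$$\|V\xi-V\xi'\|\le21\,\omega(\|\xi-\xi'\|).\tag{4.8}$$

**Step 4. The problem in $H$.** We choose orthonormal vectors $e_1,\dots,e_n$ as the method runs. When it presents $x^j$, let $\xi^j=(\langle x^j,e_i\rangle)_{i<j}$ and take $v^j$ from Step 2. Choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to $x^1,\dots,x^j$. Answer
$$Tx^j=x^j-\tfrac1{21}\sum_{i\le j}v^j_ie_i,\qquad Ax^j=0.$$

At the end, put $O\xi=\sum_i\xi_ie_i$ and $T=I-\frac1{21}OVO^*$. Since $O^*x^j=\xi^j$, this mapping agrees with all the answers. It is pseudo-contractive, it satisfies (1.3) by (4.8), and it fixes the point $O\xi^0$, whose norm is $D$. By (4.6) and Lemma 4,
$$\|x^n-Tx^n\|>\kappa/21\ge\Phi_n/84\ge\Phi_N/168.\qquad\square$$

The term $\Gamma_N$ is needed even when $A$ is linear, has rank one and is known in advance.

**Theorem 3.** *Let $\omega(D)\ge D$, let $e_0$ be a unit vector, and let $Ax=\sigma^{-1}\langle x,e_0\rangle e_0$. For every deterministic method with $N\ge1$ evaluations, there is a problem in $\mathcal P(\omega,D)$ with this $A$ on which the output $x$ satisfies $r(x)\ge\Gamma_N/8$.*

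*Proof.* For $\xi\in\mathbb R^n$, define $v=V\xi$ by
$$\tau=\big(\max_i\xi_i-1\big)_+,\qquad m_0=0,\qquad m_i=\big(\max_{l\le i}\xi_l-\tau\big)_+,\qquad v_i=m_i-m_{i-1}.$$
Then $v\ge0$ and $\sum_iv_i=\min\{1,(\max_i\xi_i)_+\}$. Also $\xi_i-m_i\le\tau$, with equality when $v_i>0$, and $\tau\sum_iv_i=\tau$. Thus, with $m=(m_1,\dots,m_n)$, we have $\langle\xi-m,v-v'\rangle\ge0$ for every $v'=V\xi'$. Adding the same inequality with the roles exchanged, we get for $d=v-v'$
$$\langle\xi-\xi',d\rangle\ge\langle m-m',d\rangle=\tfrac12\Big(\|d\|^2+\big(\textstyle\sum_id_i\big)^2\Big).\tag{4.9}$$

Put $\theta=\sqrt{h/\omega(h)}\le1$. For orthonormal $e_0,\dots,e_n$, define $Q:H\to\mathbb R^n$ by $(Qx)_i=\langle x,e_i-\theta e_0\rangle$. With $\mathbf1=(1,\dots,1)$, set
$$Tx=x-\tfrac12\,\omega(h)\,Q^*V(\mathbf1+Qx/h).$$
For $x,x'\in H$, let $d$ be the difference of the corresponding values of $V$. By (4.9),
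$$\|Q^*d\|^2=\|d\|^2+\theta^2\big(\textstyle\sum_id_i\big)^2\le\dfrac2h\,\langle x-x',Q^*d\rangle.$$
Also $\|Q^*d\|^2\le3$. So $I-T$ is monotone and $\|Q^*d\|\le2\min\{1,\|x-x'\|/h\}$, which gives (1.3) by (2.1). The point $-h(e_1+\dots+e_n)$ lies in $F$ and has norm $D$.

When the method presents $x^j$, choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to $x^1,\dots,x^j$. All coordinates $i\ge j$ of $\mathbf1+Qx^j/h$ then equal $1-\langle x^j,e_0\rangle/\Gamma_n$. Hence $v_i=0$ for $i>j$, and the answer $Tx^j$ does not depend on the vectors chosen later.

Finally, consider the output $x^n$. If $|\langle x^n,e_0\rangle|\ge\Gamma_n/2$, then $\|x^n-Sx^n\|\ge\Gamma_n/2$. Otherwise the last coordinate of $\mathbf1+Qx^n/h$ exceeds $\frac12$, so $\sum_iv_i\ge\frac12$. The $e_0$-component of $x^n-Tx^n$ then has size at least $\theta\omega(h)/4=\Gamma_n/4$. In both cases $r(x^n)\ge\Gamma_N/8$ by Lemma 4. □

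We can now answer the question posed in the introduction.

**Theorem 4.** *Let $H$ be infinite-dimensional, $\omega$ a modulus, $D>0$ and $N\ge1$. Then the optimal deterministic residuals satisfy*
$$\tfrac1{168}\,\Phi_N\le\mathcal E_N^0\le10^6\,\Phi_N,$$
*and, if $\omega(D)\ge D$,*
$$\tfrac1{168}\max\{\Phi_N,\Gamma_N\}\le\mathcal E_N\le10^6\max\{\Phi_N,\Gamma_N\}.$$

*Proof.* The lower bounds follow from Theorems 2 and 3, since $\mathcal E_N\ge\mathcal E_N^0$.

For the upper bounds, let $\Theta_N$ denote $\Phi_N$ or $\max\{\Phi_N,\Gamma_N\}$, as appropriate. If $N\ge2400$, apply Theorem 1 with the integer $M=\lfloor N/2400\rfloor\ge N/4800$ and with $\varepsilon=\Theta_M$. By Lemma 4, the residual is at most $140\cdot4800\,\Theta_N$. If $N<2400$, output $x_0$. Then $r(x_0)\le2\omega(D)=2\Phi_1\le4800\,\Phi_N$. □

The constants have not been optimized. The lower bounds are proved for deterministic methods only. All the bounds concern the residual, and give no rate for the distance to $F$.

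## 5. Examples

We evaluate the optimal rates of Theorem 4 for several moduli, writing $\asymp$ for equality up to constant factors. The first term in (1.4) is nondecreasing in $t$ and the second is nonincreasing. So for every $t\in[0,h_N]$,
$$\min\Big\{\omega(t),\ \frac1{\sqrt N}\int_t^{h_N}\frac{\omega(s)}s\,ds\Big\}\le\Phi_N\le\omega(t)+\frac1{\sqrt N}\int_t^{h_N}\frac{\omega(s)}s\,ds.\tag{5.1}$$

**Example 1 (the Lipschitz assumption).** For $\omega(t)=Lt$, we have $\Phi_N=LD/N$ and $\Gamma_N=D\sqrt{L/N}$. For a general modulus, (5.1) with $t=h_N/2$ and the definition of $\Gamma_N$ give
$$N\Phi_N\ge\frac D2\cdot\frac{\omega(h_N)}{h_N},\qquad\sqrt N\,\Gamma_N=D\sqrt{\frac{\omega(h_N)}{h_N}}.$$
Thus $\mathcal E_N^0=O(1/N)$ if and only if $\sup_{t>0}\omega(t)/t<\infty$. When $\omega(D)\ge D$, the same condition is equivalent to $\mathcal E_N=O(N^{-1/2})$.

**Example 2 (the test mapping of [20]).** Let $\omega(t)=GLt/(G+Lt)$ with $G,L>0$. The mapping $Tx=x-1+1/(x+1)$ has this modulus with $G=L=1$. In the variable $u=\log(1+Lt/G)$, the expression minimized in (1.4) is concave. Its minimum is therefore at an endpoint, and
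$$\Phi_N=\min\Big\{\omega(h_N),\ \frac G{\sqrt N}\log\Big(1+\frac{LD}{G\sqrt N}\Big)\Big\}.$$
So for this class with $A=0$, the optimal residual depends at most logarithmically on $L$ and $D$ once $LD$ exceeds $G\sqrt N$. The Lipschitz constant alone would give only the bound of order $LD/N$.

**Example 3 (Hölder and logarithmic moduli).** Let $D=1$. For $a>0$, define
$$\omega_a(t)=\Big(1+\frac{\log(1/t)}{a+1}\Big)^{-a}\quad(0<t\le1),\qquad\omega_a(t)=1\quad(t\ge1),$$
with $\omega_a(0)=0$. Differentiating twice shows that $\omega_a$ is concave. As $N\to\infty$, the optimal residuals have the following orders, with constants depending on $\nu$ or $a$.

| Modulus | $\mathcal E_N^0\asymp$ | $\mathcal E_N\asymp$ |
|---|---|---|
| $t^\nu$, $0<\nu\le1$ | $N^{-(1+\nu)/2}$ | $N^{-(1+\nu)/4}$ |
| $\omega_a$, $a>1$ | $N^{-1/2}(\log N)^{1-a}$ | $N^{-1/4}(\log N)^{-a/2}$ |
| $\omega_1$ | $N^{-1/2}\log N$ | $N^{-1/4}(\log N)^{-1/2}$ |
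| $\omega_a$, $\frac12<a<1$ | $N^{-a/2}$ | $N^{-1/4}(\log N)^{-a/2}$ |
| $\omega_a$, $0<a\le\frac12$ | $N^{-a/2}$ | $N^{-a/2}$ |

The middle column follows from (5.1). In the first two rows, take $t=0$ for the upper bound, and $t=h_N/2$ or $t=1/N$, respectively, for the lower bound. In the third row, take $t=\exp(-\sqrt N)$ for the upper bound and $t=\exp(-N^{1/4})$ for the lower bound. In the last two rows, take $t=\exp(-\sqrt N)$ for both. The last column follows by comparison with $\Gamma_N$.

More generally, taking $t=0$ shows that every modulus with $\int_0^1\omega(s)\,ds/s<\infty$ has $\mathcal E_N^0=o(N^{-1/2})$. The third row shows that even the rate $O(N^{-1/2})$ can fail without this Dini condition.
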